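# The price of overfitting in k-means clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much label accuracy k-means can lose when it is run with too many centers. For a Gaussian mixture with unit noise level and separation $\Delta$, the best possible misclassification rate is $\exp(-(1+o(1))\Delta^2/8)$. We show that, in every dimension and for every number of extra centers, the optimal k-means partition refines the true one up to an error of $\exp(-(1-o(1))\Delta^2/(6+4\sqrt2))$. We also show that the constant $6+4\sqrt2$ is attained. The worst-case price of overfitting is therefore exactly a factor $(1+\sqrt2)/2$ in separation. The upper bound is nonasymptotic and has a finite-sample version. It covers single-swap local optima, unequal covariances and noisy clusters of any compact shape. With another constant, it holds for log-concave sub-Gaussian noise, while no such bound exists for general sub-Gaussian noise.

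## 1 Introduction

Let $x\in\mathbb R^d$ be a random data point with an unobserved true label $z\in[K]$, where $K\ge2$. Given centers $\xi=(\xi_1,\dots,\xi_L)$, put $D_\xi(x)=\min_j\|x-\xi_j\|^2$. The population and empirical k-means costs are

$$Q(\xi)=\mathbb E D_\xi(x),\qquad \widehat Q(\xi)=\frac1n\sum_{i=1}^nD_\xi(x_i),\tag{1}$$

where the $(x_i,z_i)$ are independent copies of $(x,z)$. The estimated label $\widehat z$ of $x$ is the index of its nearest center. In the **overfitted** case $L>K$, one hopes that the estimated clusters form a refinement of the true ones. Following Zhang and Amini [18], we measure this by

$$\mathrm{Miss}(\xi)=\min_{\omega:[L]\to[K]}\mathbb P\big(z\ne\omega(\widehat z)\big)\tag{2}$$

and by its in-sample version $\widehat{\mathrm{Miss}}(\xi)$. In [18], $\omega$ must be onto, which is automatic once the error is below the smallest class proportion.

For $L=K$, label recovery in Gaussian mixtures is well understood. Lu and Zhou [12] showed that the minimax rate is $\exp(-(1+o(1))\Delta^2/8)$ and that a well-initialized Lloyd's algorithm attains it. Exponential rates are also known for relaxed and exact k-means [6, 5], as are sharp thresholds for exact recovery [13, 2].

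Much less is known for $L>K$. Dasgupta and Schulman [3] start EM with extra centers and then prune them. Qian, Zhang and Chen [17] describe the local minima of k-means under strong separation, by an argument that allows overfitting. Label consistency for $L>K$ was established in [18], for any constant-factor approximation of the optimal cost. For Gaussian mixtures, that bound is of order $Kd/\Delta^2$. It decays polynomially, and it is vacuous when $d\gtrsim\Delta^2$. This leaves open whether the exponential accuracy of k-means survives overfitting.

The usual route to an exponential rate is to show that the estimated centers are close to the true means. This route is closed in the overfitted case, since optimal centers can lie at distance about $\sqrt{2\log L}$ from the means, which may be far larger than $\Delta$.

We show that the exponential rate survives any amount of overfitting, and we find the exact worst-case exponent. For two equally weighted unit-variance Gaussians at distance $\Delta\to\infty$, our results give

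$$\sup_{d\ge1,\;L\ge2}\ \ \sup_{\xi\in\operatorname{argmin}Q}\mathrm{Miss}(\xi)=\exp\Big(-(1+o(1))\frac{\Delta^2}{6+4\sqrt2}\Big).\tag{3}$$

In this model, overfitting leaves the optimal exponent unchanged if $\min(d,\log L)=o(\Delta^2)$. The worst case occurs in high dimension, with $\log L\sim\Delta^2/(12+8\sqrt2)$.

The proof compares the gain from inserting a center with the loss from deleting one. This comparison is standard in the analysis of local search [10], and is used in fixed dimension to study optimal quantizers [8]. We make it dimension-free by observing that the gain from a new center is the positive part of a *concave* function of $x$. Its tail is then controlled by Ehrhard's inequality [4], in the manner of [11, 14]. The lower bound comes from a rotation argument, which shows that the k-means cost rewards a center for intruding on another cluster.

**Notation.** $C,C_1,\dots$ denote universal constants, and $C$ may change between occurrences. The Voronoi cell $V_j$ of $\xi_j$ is defined with ties going to the smallest index. We write $\xi_{-j}$ for $\xi$ with $\xi_j$ deleted and $\xi\cup S$ for $\xi$ with the points of $S$ added. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $\log_+=\max(\log,0)$.

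## 2 Main Results

We normalize the noise level to one. A true cluster may consist of several components, which lets us treat clusters of general shape.

**Assumption 1.** *There is a latent component $a\in[N]$ that determines $z$ and takes each value with probability at least $\pi_{\min}$. There are vectors $\mu_1,\dots,\mu_N$ with $\|\mu_a-\mu_{a'}\|\ge\Delta$ whenever $a$ and $a'$ have different labels. One of the following holds:*

*(G) $x=\mu_a+A_a(u+g)$, where $\max_a\|A_a\|_{\rm op}=1$, $\|u\|\le\eta$, and $g\sim N(0,I_d)$ is independent of $(a,u)$.*

*(LC) Given $a$, the vector $x$ has a log-concave density and $\mathbb E[e^{\langle v,x-\mu_a\rangle}\mid a]\le e^{\|v\|^2/2}$ for all $v$. In this case $\eta:=0$.*

We set $\zeta=\eta+\sqrt{\log(e/\pi_{\min})}$.

Call $\xi$ **swap-optimal** for a cost if replacing one center by any point of $\mathbb R^d$ cannot lower that cost. Global minimizers are swap-optimal. To include empirical solutions, we use a weaker notion.

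**Definition 1.** Let $\lambda>0$ and $0\le\alpha<2\lambda L$. The centers $\xi$ are *$(\lambda,\alpha)$-stable* if

(S1) $Q(\xi)-Q(\xi\cup S)\le2\lambda|S|+\alpha$ for every set $S$ of at most $L$ points;

(S2) $\lambda|J|\le2\sum_{j\in J}\big(Q(\xi_{-j})-Q(\xi)\big)+\alpha$ for every $J\subset[L]$.

One can think of $\lambda$ as the price of a center. If $\xi$ is swap-optimal for $Q$, then for all $c$ and $j$,

$$Q(\xi)-Q(\xi\cup c)\le Q(\xi_{-j}\cup c)-Q(\xi\cup c)\le Q(\xi_{-j})-Q(\xi).\tag{4}$$

The gain from adding $S$ is at most the sum of the gains from its points. Hence $\xi$ is $(\lambda,0)$-stable with $\lambda=\min_j(Q(\xi_{-j})-Q(\xi))$. This $\lambda$ is positive by (4), since the law of $x$ is not finitely supported.

### 2.1 Upper bounds

For $\rho,s\ge0$, let

$$\Psi(\rho,s)=s+\max_{0\le h\le\rho\wedge s}\big(h+\sqrt{s^2-h^2}\big)=\begin{cases}s+\rho+\sqrt{s^2-\rho^2},&\rho\le s/\sqrt2,\\ (1+\sqrt2)s,&\rho\ge s/\sqrt2.\end{cases}$$

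**Theorem 1** (Recovery with any number of centers)**.** *Let Assumption 1 hold and $L\ge10/\pi_{\min}$. Let $\xi$ be $(\lambda,\alpha)$-stable with $\alpha\le\pi_{\min}$, and put $\rho_\lambda=\sqrt{2\log\max(L,1/\lambda)}$. For $s>0$, we have*

$$\mathrm{Miss}(\xi)\le e^{-s^2/2}+5\alpha$$

*in each of the following cases:*

*(a) (G) holds and $\Delta\ge\Psi(\rho_\lambda,s)+C\zeta$. In particular, $\Delta\ge(1+\sqrt2)s+C\zeta$ suffices.*

*(b) (G) holds with all $A_a=I_d$, and $\Delta\ge2s+C(\zeta+\sqrt d)$.*

*(c) (LC) holds and $\Delta\ge(1+\sqrt3)s+C\zeta$.*

*For a global minimizer of $Q$, the same holds when $N\le L<10/\pi_{\min}$, with $\zeta$ replaced by $\zeta/\sqrt{\pi_{\min}}$.*

The three terms in $\Psi$ describe how an error happens. A center of one cluster sits at distance $h$ from its mean. A point of another cluster strays a distance $s$ from its own mean. The cell of that center then reaches across the remaining gap $\sqrt{s^2-h^2}$.

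**Theorem 2** (Finite samples)**.** *Let Assumption 1 hold, $L\ge10/\pi_{\min}$, $n\ge2$ and $B=\eta+\max_a\|\mu_a\|$. Assume that*

$$\alpha_n:=C\,(B^2+d+\log n)\,\frac{Ld\log n}{n}\le\pi_{\min}.$$

*With probability at least $1-2/n$, the following holds for every $\widehat\xi$ that is swap-optimal for $\widehat Q$ and has its centers in the convex hull of the data: $\widehat\xi$ is $(\lambda,\alpha_n)$-stable for some $\lambda$, and in each case of Theorem 1,*

$$\widehat{\mathrm{Miss}}(\widehat\xi)\le2e^{-s^2/2}+11\alpha_n.$$

For fixed $d$ and $B$, the term $\alpha_n$ vanishes whenever $L=o(n/\log^2n)$.

**Example 1** (Gaussian mixtures)**.** Let the components be $N(\mu_k,\Sigma_k)$ with arbitrary covariances, and put $\sigma^2=\max_k\|\Sigma_k\|_{\rm op}$. After rescaling, (G) holds with $N=K$ and $\eta=0$. Every swap-optimal solution for $Q$ with $L\ge10/\pi_{\min}$ satisfies

$$\mathrm{Miss}(\xi)\le\exp\Big(-\frac{\big(\Delta/\sigma-C\sqrt{\log(e/\pi_{\min})}\big)_+^2}{6+4\sqrt2}\Big).$$

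For balanced mixtures, a separation of order $\sigma\sqrt{\log K}$ is thus enough for all $L\ge10K$ and all $d$. This order is necessary even when $K$ is known [5]. □

**Remark 1.** A constant-factor approximation, as assumed in [18], cannot replace stability here. For the model in (3), every $\xi$ has cost at least $d-2\log L$, while placing all centers at the overall mean costs $d+\Delta^2/4$. For large $d$, this useless solution is a $(1+o(1))$-approximation.

### 2.2 Lower bounds

Define

$$\chi(r)=\frac{(1-r)^2+r^2}{2(1-r)},\qquad r_*=1-\frac1{\sqrt2}.$$

We have $\chi(0)=\chi(1/2)=1/2$ and $\chi<1/2$ in between. The minimum is $\chi(r_*)=\sqrt2-1$.

**Theorem 3** (Exact price of overfitting)**.** *Consider the equal mixture of $N(\mu_1,I_d)$ and $N(\mu_2,I_d)$, with $\Delta=\|\mu_1-\mu_2\|\to\infty$. Assume that $L\ge2$, $d/\log L\to\infty$ and $\sqrt{2\log L}/\Delta\to r\in[0,1/2)$. Then every global minimizer $\xi$ of $Q$ satisfies*

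$$\exp\Big(-(1+o(1))\frac{\chi(r)^2\Delta^2}{2}\Big)\le\mathrm{Miss}(\xi)\le\exp\Big(-(1-o(1))\frac{\chi(r\wedge r_*)^2\Delta^2}{2}\Big).$$

The bounds match for $r\le r_*$. Since $\chi(r_*)^2/2=1/(6+4\sqrt2)$, Theorems 1(a) and 3 prove (3). Theorem 1(b) and the case $r=0$ give the exponent $\Delta^2/8$ when $\min(d,\log L)=o(\Delta^2)$, by passing to subsequences.

In terms of a target error $\varepsilon\le L^{-2}$, the separation needed in high dimension is, to first order,

$$\sqrt{2\log(1/\varepsilon)}+\sqrt{2\log L}+\sqrt{2\log(1/(L\varepsilon))}.$$

Empirical minimizers approach the set of population minimizers as $n\to\infty$ [15], so the constant $1+\sqrt2$ cannot be improved in Theorem 2 either.

For $L=K$, exponential rates require only sub-Gaussian tails [12]. Under overfitting, tail bounds are not enough.

**Proposition 1.** *For every $\Delta>0$ and integer $m\ge2$, there is a balanced two-component mixture with separation $\Delta$, satisfying the moment generating function bound in (LC), for which every global minimizer of $Q$ with $L=2m$ has $\mathrm{Miss}(\xi)\ge\frac12-\Delta^2/\log m$.*

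## 3 Clusters of arbitrary shape

A main reason to overfit is that the true clusters may be curves or manifolds that $K$ centers cannot separate [18]. Let $x=y+\sigma g$, where $g\sim N(0,I_d)$ is independent of $(y,z)$ and $y$ lies in a compact set $\mathcal C_z$. Assume that $\mathcal C_1,\dots,\mathcal C_K$ are at mutual distance at least $\delta>0$. We fix the law of $(y,z)$, and allow it to be embedded isometrically in a space of any larger dimension $d$.

**Corollary 1.** *For every $\varepsilon>0$ there are $L_0$ and $\sigma_0>0$, not depending on $d$, such that for all $L\ge L_0$ and $\sigma\le\sigma_0$, every swap-optimal solution for $Q$ satisfies*

$$\mathrm{Miss}(\xi)\le\exp\Big(-(1-\varepsilon)\frac{\delta^2}{(6+4\sqrt2)\sigma^2}\Big).$$

*If $\sigma\sqrt d\le\sigma_0$, the constant $6+4\sqrt2$ can be replaced by $8$.*

*Proof.* Cut each $\mathcal C_k$ into finitely many Borel pieces of diameter at most $\varepsilon'\delta$, and discard those of probability zero. Take the pieces as components and choose $\mu_a$ in piece $a$. After dividing by $\sigma$, (G) holds with $A_a=I_d$, $\Delta=\delta/\sigma$ and $\eta=\varepsilon'\Delta$, and $\pi_{\min}$ depends on neither $\sigma$ nor $d$. Apply Theorem 1(a) and (b), choosing first $\varepsilon'$ and then $\sigma_0$ small. □

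Theorem 2 gives the sample version. For comparison, [18, Corollary 1] obtains an error of order $K\sigma^2d/\delta^2$ for noisy curves, using on the order of $\sqrt{n\log n}$ centers. That result allows unbounded curves, sub-Gaussian noise and constant-factor approximations. Corollary 1 gives an exponentially small error even when the typical noise length $\sigma\sqrt d$ is much larger than the gap $\delta$.

## 4 Proofs

Let $P_a$ and $\mathbb E_a$ denote the law of $x$ and the expectation given component $a$. Under Assumption 1, $\log\mathbb E_ae^{t\langle v,x-\mu_a\rangle}\le t\eta+t^2/2$ for unit vectors $v$ and $t>0$. The variational formula for relative entropy then shows that a probability measure $\nu$ with mean $m$ satisfies

$$\|m-\mu_a\|\le\eta+\sqrt{2\,\mathrm{KL}(\nu\|P_a)}.\tag{5}$$

For $\nu=P_a(\cdot\mid E)$, the divergence is $\log(1/P_a(E))$.

Put $R=\max_a\min_j\|\mu_a-\xi_j\|$. If $E\subset V_j$, then $m=\mathbb E_a[x\mid E]$ lies in the closure of the convex set $V_j$. Thus $\xi_j$ is a nearest center to $m$, and

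$$\|m-\xi_j\|\le\|m-\mu_a\|+R.\tag{6}$$

Finally, define

$$f_{\xi,c}(x)=D_\xi(x)-\|x-c\|^2.$$

This is a minimum of affine functions of $x$, hence concave, and $Q(\xi)-Q(\xi\cup c)=\mathbb E(f_{\xi,c})_+$.

The following lemmas are proved in Appendix B. In the last case of Theorem 1, $\zeta$ denotes the enlarged value throughout.

**Lemma 1** (Tail of the gain)**.** *Let $\xi'$ have between $1$ and $2L$ centers, $f=f_{\xi',c}$, and $b\ge2\log(2L)+(\|c-\mu_a\|+\eta)^2$. Assume that $\tau\ge0$ and $t,q_0>0$ satisfy*

$$P_a(f>\tau)\le q_0\le e^{-(t+2\zeta)^2/2}.$$

*For a set $E$ with $P_a(E)>0$, put $w^2=2+2\log_+(q_0/P_a(E))$. Then*

$$\mathbb E_a[f\mid E]+b\le(\tau+b)\big(1+w^2/t^2\big)^\theta,$$

*where $\theta=1/2$ under (G) and $\theta=1$ under (LC).*

**Lemma 2** (Coverage)**.** *In the setting of Theorem 1, $R\le10(\zeta+\sqrt{2\log L})$.*

**Lemma 3** (Small cells)**.** *There is a universal $C_1\ge1$ such that, in the setting of Theorem 1, $\mathbb P(V_j)\le\min(2/L,e^{-32\zeta^2})$ implies $Q(\xi_{-j})-Q(\xi)\le C_1\mathbb P(V_j)$.*

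***Proof of Theorem 1.*** Define

$$p=\frac14\min\Big\{\frac{\lambda}{4C_1},\ \frac2L,\ e^{-32\zeta^2}\Big\},\qquad\rho=\sqrt{2\log(1/p)}.$$

Then $\sqrt{2\log(2L)}\le\rho\le\rho_\lambda+C\zeta$.

**Step 1: few cells are small.** Let $J_0=\{j:\mathbb P(V_j)\le4p\}$. Lemma 3 and (S2) give $\lambda|J_0|\le\lambda|J_0|/2+\alpha$. Hence $|J_0|\le2\alpha/\lambda$, and these cells have total mass at most $\alpha$. Moreover,

$$\rho>9\zeta\quad\Longrightarrow\quad\lambda\le16C_1p.\tag{7}$$

Indeed, if $\rho>9\zeta$, the minimum defining $p$ is not its third term. If it is the first, (7) is immediate. If it is the second, then $|J_0|\ge L/2$, so $\lambda\le4\alpha/L\le8p$.

**Step 2: filling the holes.** Starting from $\xi$, keep adding a center that lowers $Q$ by more than $4\lambda$, for as long as one exists. After $k\le L$ additions, the total decrease is at least $4\lambda k$ and, by (S1), at most $2\lambda k+\alpha$. Thus $2\lambda k\le\alpha<2\lambda L$. The process therefore stops at some $\xi^+$ with fewer than $2L$ centers, and

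$$Q(\xi)-Q(\xi^+)\le2\alpha,\qquad\mathbb E(f_{\xi^+,c})_+\le4\lambda\quad\text{for all }c.\tag{8}$$

Let $\Omega=\{D_\xi-D_{\xi^+}\le1\}$, so that $\mathbb P(\Omega^c)\le2\alpha$. Put $U_j=V_j\cap\Omega$, and call $j$ *good* if $\mathbb P(U_j)\ge p$. If $j\notin J_0$ is not good, then $\mathbb P(U_j)\le\mathbb P(V_j\setminus\Omega)$. It follows that

$$\mathbb P\Big(\bigcup_{j\text{ good}}U_j\Big)\ge1-5\alpha.\tag{9}$$

**Step 3: how far a cell can reach.** Let $q_{ja}=P_a(U_j)$. When $q_{ja}>0$, put $m_{ja}=\mathbb E_a[x\mid U_j]$ and $w_{ja}=\sqrt{2\log_+(p/q_{ja})}$. We claim that

$$\|m_{ja}-\xi_j\|\le\begin{cases}w_{ja}+C\zeta&\text{under (G)},\\ \sqrt{\rho^2+w_{ja}^2}-\rho+C(\zeta+\sqrt d)&\text{under (G) with }A_a=I_d,\\ \sqrt2\,w_{ja}+C\zeta&\text{under (LC)}.\end{cases}\tag{10}$$

Write $m=m_{ja}$. Since $2\log(1/q_{ja})\le\rho^2+w_{ja}^2$, inequalities (5), (6) and Lemma 2 give

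$$\|m-\xi_j\|\le\sqrt{\rho^2+w_{ja}^2}+10\rho+11\zeta.\tag{11}$$

Choose a universal $C_2\ge3$ such that $\gamma:=C_2\zeta\ge2\zeta+\sqrt{2\log(64C_1/\pi_{\min})}$. If $\rho\le3\gamma$, then (11) implies (10).

Assume now that $\rho>3\gamma$, and put $t=\rho-\gamma>2\gamma$. By (7), (8) and Markov's inequality, every $c$ satisfies

$$P_a(f_{\xi^+,c}>1)\le q_0:=64C_1p/\pi_{\min}\le e^{-(t+2\zeta)^2/2}.\tag{12}$$

Let $w^2=2+2\log_+(q_0/q_{ja})$ and $T=\sqrt{t^2+w^2}$. Then $w_{ja}\le w\le w_{ja}+\gamma$, and (5) gives $\|m-\mu_a\|\le T+2\gamma$.

For $0\le t'\le t$, let $c$ be the projection of $m$ onto the ball of radius $t'$ around $\mu_a$. Then $\|m-c\|\le T-t'+2\gamma$. On $U_j$ we have

$$f_{\xi^+,c}(x)\ge\|x-\xi_j\|^2-\|x-c\|^2-1,$$

and the right side is affine in $x$. Average over $U_j$ and apply Lemma 1 with $\tau=1$ and $b=\rho^2+(t'+\eta)^2$. This yields

$$\|m-\xi_j\|^2\le(T-t'+2\gamma)^2+2+(1+b)\big((T/t)^{2\theta}-1\big).\tag{13}$$

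*Under (G)*, take $t'=t$ and put $y=T-t\le w$. We have $b\le2(t+\gamma)^2$, so $(1+b)/t\le2t+6\gamma$. Since $y^2+2ty=w^2$, the right side of (13) is at most

$$w^2+10\gamma y+4\gamma^2+2\le(w+5\gamma)^2.$$

This proves the first bound in (10).

*If also $A_a=I_d$*, keep $t'=t$ and consider the ball of radius $\sqrt{2d}$ around $c$. Shifting a symmetric set by $v$ multiplies its standard Gaussian measure by at least $e^{-\|v\|^2/2}$. The ball therefore has $P_a$-probability at least $\frac12e^{-(t+\eta)^2/2}>q_0$. By (12), it contains a point where $f_{\xi^+,c}\le1$. Hence some center $c'$ of $\xi^+$ is within $2\sqrt{2d}+1$ of $c$. The affine inequality $\|x-\xi_j\|^2-\|x-c'\|^2\le1$ holds on $U_j$, and so it holds at $m$. Thus

$$\|m-\xi_j\|\le T-t+2\gamma+2\sqrt{2d}+2.$$

As $T-t\le\sqrt{\rho^2+w_{ja}^2}-\rho+2\gamma$, the second bound follows.

*Under (LC)*, take $t'=t^2/T$. Then $T-t'=w^2/T\le w$ and $(T-t')^2+t'^2w^2/t^2=w^2$. Also $(1+\rho^2)/t^2\le1+3\gamma/t$. The right side of (13) is therefore at most

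$$2w^2+\gamma w(4+3w/t)+4\gamma^2+2.$$

This proves the third bound when $w\le50t$. When $w>50t$, we have $11\rho\le16.5\,t\le w/3$, and the bound follows from (11).

**Step 4: summing over cells.** For a good $j$, choose $a(j)$ maximizing $q_{ja}$, so that $q_{j,a(j)}\ge p$. Let $\omega(j)$ be the label of $a(j)$, and define $\omega$ arbitrarily on the other cells.

Fix components $a,a'$ with different labels. Let $J$ be the set of good $j$ with $a(j)=a$ and $q_{ja'}>0$, and put $M=\sum_{j\in J}q_{ja'}$. It suffices to prove

$$M\le\pi_{\min}e^{-s^2/2}.\tag{14}$$

Indeed, we can then sum (14) over the $N\le1/\pi_{\min}$ values of $a$, average over $a'$, and use (9).

Suppose that (14) fails. Then $s_0=\sqrt{2\log(1/M)}$ satisfies $s_0^2\le s^2+2\zeta^2$. Define

$$\nu_j=\frac{q_{ja'}}{M},\qquad h=\Big(2\sum_{j\in J}\nu_j\log\frac{\nu_j}{q_{ja}}\Big)^{1/2}.$$

The $U_j$ are disjoint, so $h^2/2$ is the relative entropy of $\sum_j\nu_jP_a(\cdot\mid U_j)$ with respect to $P_a$. Also, $\sum_j\nu_jP_{a'}(\cdot\mid U_j)$ is $P_{a'}$ conditioned on a set of probability $M$. By (5),

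$$\Big\|\sum_j\nu_jm_{ja}-\mu_a\Big\|\le\eta+h,\qquad\Big\|\sum_j\nu_jm_{ja'}-\mu_{a'}\Big\|\le\eta+s_0.$$

For $j\in J$ we have $q_{ja}\ge\max(p,q_{ja'})$. Consequently $w_{ja}=0$, $h\le\rho$, and

$$\sum_j\nu_jw_{ja'}^2\le2\sum_j\nu_j\log\frac{q_{ja}}{q_{ja'}}=s_0^2-h^2.\tag{15}$$

In particular, $h\le s_0$. By (10), $\|m_{ja}-\xi_j\|\le C\zeta$, so the triangle inequality gives

$$\Delta\le h+s_0+\sum_j\nu_j\|m_{ja'}-\xi_j\|+C\zeta.$$

Each bound in (10) is concave and increasing in $w_{ja'}^2$. Jensen's inequality and (15) give, in the three cases of the theorem,

$$\begin{aligned}\text{(a)}\quad\Delta&\le s_0+h+\sqrt{s_0^2-h^2}+C\zeta,\\ \text{(b)}\quad\Delta&\le s_0+h+\sqrt{\rho^2+s_0^2-h^2}-\rho+C(\zeta+\sqrt d)\le2s_0+C(\zeta+\sqrt d),\\ \text{(c)}\quad\Delta&\le s_0+h+\sqrt{2(s_0^2-h^2)}+C\zeta\le(1+\sqrt3)s_0+C\zeta.\end{aligned}$$

Line (b) uses $h\le\rho\wedge s_0$, and line (c) uses Cauchy–Schwarz. In (a), put $h'=\min(h,\rho_\lambda,s)$. Then $h\le h'+C\zeta$ and $\sqrt{s_0^2-h^2}\le\sqrt{s^2-h'^2}+2\zeta$, so $\Delta\le\Psi(\rho_\lambda,s)+C\zeta$. Since $s_0\le s+2\zeta$, each case contradicts the assumed separation once the constant in the theorem is large enough. □

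***Proof of Theorem 2.*** By [9], $\mathbb P(\|x\|>B+\sqrt d+v)\le e^{-v^2/2}$ for $v\ge0$. With probability at least $1-1/n$, all data points, and hence all centers considered, have norm at most $H=B+\sqrt d+2\sqrt{\log n}$.

Consider the functions

$$F=D_\xi-D_{\xi\cup S}\quad(|S|\le L),\qquad F=\sum_{j\in J}(D_{\xi_{-j}}-D_\xi)\quad(J\subset[L]).$$

At most one term of the last sum is nonzero at any point. If the centers of $\xi$ have norm at most $H$, then $0\le F(x)\le(\|x\|+H)^2$. Thus $F\le4H^2$ on the sample, and $\mathbb E(F-4H^2)_+\le CH/n^2$.

Let $\mathcal A$ consist of all events $\{F>\tau\}$ with $\tau\ge0$ and all events $\{z\ne\omega(\widehat z)\}$. On $2n$ given labelled points, such an event is determined by $J$ or $\omega$, together with the signs of

$$\|x_i-c\|^2-\|x_i-c'\|^2\quad\text{and}\quad\|x_i-c\|^2-\|x_i-c'\|^2-\tau,\qquad c,c'\in\xi\cup S.$$

These are at most $16nL^2$ quadratic polynomials in $2Ld+1$ variables. By Warren's bound [7], $m$ quadratics in $k$ variables have at most $(Cm)^k$ sign patterns. Since $K\le L\le n$, the growth function of $\mathcal A$ satisfies $\log\Pi(2n)\le CLd\log n$.

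Let $\mathbb P_n$ and $\mathbb E_n$ refer to the empirical measure, and put $v_n=4\log(8n\Pi(2n))/n$. The relative deviation inequalities of Vapnik and Chervonenkis [1, Theorem 5.1] imply that, with probability at least $1-1/n$,

$$\mathbb P(A)\le2\mathbb P_n(A)+v_n\quad\text{and}\quad\mathbb P_n(A)\le2\mathbb P(A)+v_n\qquad\text{for all }A\in\mathcal A.$$

Integrating over $\tau\in[0,4H^2]$ gives $\mathbb EF\le2\mathbb E_nF+\alpha_n/3$ and $\mathbb E_nF\le2\mathbb EF+\alpha_n/3$.

Let $\widehat\lambda=\min_j(\widehat Q(\widehat\xi_{-j})-\widehat Q(\widehat\xi))$. By (4) for $\widehat Q$, the first type of function has $\mathbb E_nF\le\widehat\lambda|S|$ at $\xi=\widehat\xi$. The second type has $\mathbb E_nF\ge\widehat\lambda|J|$. Hence (S1) and (S2) hold with $\lambda=\widehat\lambda+2\alpha_n/(3L)$ and $\alpha=\alpha_n$, and $\alpha_n<2\lambda L$. Finally, $\widehat{\mathrm{Miss}}(\widehat\xi)\le2\,\mathrm{Miss}(\widehat\xi)+v_n$, and Theorem 1 completes the proof. □

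***Proof of Theorem 3.*** We begin with a lower bound on the gain from a new center. Let $\xi'$ have at most $L$ centers, let $\mu\in\mathbb R^d$, and put $v_j=\xi'_j-\mu$. By the spherical cap bound and a union bound, there is a unit vector $e$ with

$$|\langle e,v_j\rangle|\le\epsilon\|v_j\|\ \text{ for all }j,\qquad\epsilon=\sqrt{2\log(4L)/d}=o(1).$$

For $x\sim N(\mu,I_d)$, write $x-\mu=Ye+g^\perp$ with $g^\perp\perp e$. With probability at least $1/2$, and independently of $Y$, we have $\langle g^\perp,v_j\rangle\le\sqrt{2\log L}\,\|v_j\|$ for all $j$. Put

$$\ell=\sqrt{2\log L}+\epsilon(\Delta+1)=(r+o(1))\Delta.$$

If also $Y\in[y,y+1]$ with $0\le y\le\Delta$, then $\langle x-\mu,v_j\rangle\le\ell\|v_j\|$ for all $j$. So for $t\ge0$, with probability at least $\phi(y+1)/2$,

$$f_{\xi',\mu+te}(x)\ge2ty-t^2-\ell^2+\min_j(\|v_j\|-\ell)^2.\tag{16}$$

**Upper bound.** Let $\lambda$ be as defined after (4). Apply (16) with $\xi'=\xi$ and $\mu=\mu_1$, taking

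$$\beta=\min_j\big|\|\xi_j-\mu_1\|-\ell\big|,\qquad t=y=\sqrt{(\ell^2-\beta^2)_++1}.$$

The right side of (16) is at least $1$. By (4), $\lambda\ge\phi(y+1)/4$, so

$$2\log(1/\lambda)\le(\ell^2-\beta^2)_++o(\Delta^2).\tag{17}$$

Hence $\rho_\lambda=(r+o(1))\Delta$. The function $\Psi$ is continuous, homogeneous of degree one and strictly increasing in $s$. Direct substitution gives $\Psi(r,\chi(r\wedge r_*))=1$. Theorem 1(a) now yields the upper bound.

**Lower bound.** For $r=0$, use the Bayes error $\bar\Phi(\Delta/2)$. Let $r>0$. Then $L\to\infty$, and (7) gives $\lambda\le8C_1/L$. By (17), this forces $\beta=o(\Delta)$. Thus some center $\xi_{j_0}$ is at distance $(r+o(1))\Delta$ from $\mu_1$.

We use the notation from the proof of Theorem 1. Since $\alpha=0$, we have $U_j=V_j$ and every cell is good. The weights are equal, so $a(j)$ is a majority label of $V_j$, and $\omega(j)=a(j)$ attains the minimum in (2). Let $B_k=\{\xi_j:a(j)=k\}$. By (5) and (10), every point of $B_k$ is within $\rho+C=(r+o(1))\Delta$ of $\mu_k$. As $r<1/2$, it follows that $\xi_{j_0}\in B_1$. The same argument at $\mu_2$ shows that $B_2\ne\emptyset$.

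Split the cost as

$$Q(B_1\cup B_2)=\mathbb ED_{B_z}(x)-I(B_1,B_2),\qquad I(B_1,B_2)=\mathbb E\big[D_{B_z}(x)-D_{B_1\cup B_2}(x)\big].$$

Rotating each $B_k$ around $\mu_k$ leaves $\mathbb ED_{B_z}(x)$ unchanged. By optimality, $I(B_1,B_2)\ge I(B_1',B_2')$ for all rotated copies $B_1',B_2'$.

Rotate $B_1$ so that $\xi_{j_0}$ moves to a point $c$ on the segment $[\mu_1,\mu_2]$. Its distance from $\mu_2$ is $t=(1-r+o(1))\Delta$. Rotate $B_2$ so that the vector $e$ associated above with $(B_2,\mu_2)$ points toward $\mu_1$. Then $c=\mu_2+te$. Apply (16) to $B_2'$ with

$$y=\frac{t^2+\ell^2+1}{2t}=(\chi(r)+o(1))\Delta.$$

Its right side is again at least $1$, so

$$I(B_1,B_2)\ge\tfrac12\,\mathbb E_2(f_{B_2',c})_+\ge\tfrac14\phi(y+1).\tag{18}$$

It remains to compare $I$ with $\mathrm{Miss}$. The integrand $F=D_{B_z}(x)-D_\xi(x)$ vanishes unless $x$ is misclassified. All centers are within $2\Delta$ of both means, so

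$$F\le4\Delta^2+4\max_j|\langle x-\mu_z,\xi_j-\mu_z\rangle|,\qquad\mathbb P(F>4\Delta^2+8\Delta v)\le2Le^{-v^2/2}.$$

Integrating over $v\ge2\Delta$ gives $\mathbb E(F-20\Delta^2)_+\le8Le^{-2\Delta^2}\le e^{-\Delta^2}$ for large $\Delta$. Therefore

$$I(B_1,B_2)\le20\Delta^2\,\mathrm{Miss}(\xi)+e^{-\Delta^2}.$$

Together with (18) and $\chi(r)\le1/2$, this proves the lower bound. □

***Proof of Proposition 1.*** Let $e_0,\dots,e_m$ be orthonormal. Take the means $\pm(\Delta/2)e_0$, and independent noise $w$ uniform on the $L$ points $\pm\kappa e_i$, $i\in[m]$, where $\kappa^2=\log m$. Since $\kappa^{2k}\le m\,k!$ and $(2k)!\ge2^k(k!)^2$,

$$\mathbb Ee^{\langle v,w\rangle}\le1+\sum_{k\ge1}\frac{\kappa^{2k}\|v\|^{2k}}{m\,(2k)!}\le e^{\|v\|^2/2}.$$

Using the noise values as centers costs $\Delta^2/4$. For a minimizer, call a support point *close* if its distance to its center is less than $\kappa/\sqrt2$. By Markov's inequality, at most a fraction $\varepsilon=\Delta^2/(2\kappa^2)$ of the $2L$ support points are not close. So at least $(1-2\varepsilon)L$ noise values have both of their support points close.

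Close points in one cell have the same noise value, because distinct noise values are at least $\sqrt2\kappa$ apart. There are only $L$ cells, so for at least $(1-4\varepsilon)L$ noise values the two support points share a cell. Each such value contributes $1/(2L)$ to the error, giving $\mathrm{Miss}(\xi)\ge1/2-2\varepsilon$. □

## References

[1] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[2] X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67(6):4223–4238, 2021.

[3] S. Dasgupta and L. Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *Journal of Machine Learning Research*, 8:203–226, 2007.

[4] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301, 1983.

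[5] B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

[6] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning*, 1(3):317–374, 2019.

[7] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[8] S. Graf, H. Luschgy, and G. Pagès. The local quantization behavior of absolutely continuous probabilities. *Annals of Probability*, 40(4):1795–1828, 2012.

[9] D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, no. 52, 2012.

[10] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, and A. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28:89–112, 2004.

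[11] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, pages 271–272. Birkhäuser, 1994.

[12] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

[13] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50(4):2096–2126, 2022.

[14] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 46(3):1441–1454, 2018.

[15] D. Pollard. Quantization and the method of k-means. *IEEE Transactions on Information Theory*, 28(2):199–205, 1982.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[17] W. Qian, Y. Zhang, and Y. Chen. Structures of spurious local minima in k-means. arXiv:2002.06694, 2020.

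[18] L. Zhang and A. A. Amini. Label consistency in overfitted generalized k-means. *Advances in Neural Information Processing Systems*, 34, 2021.

## A Discussion

Theorem 3 gives the exact exponent for $r\le r_*$, which includes the worst case. We have not determined it for each $r>r_*$, nor whether the constant $1+\sqrt3$ is sharp under (LC). The term $\alpha_n$ in Theorem 2 is probably not optimal, and it prevents that theorem from certifying a perfect in-sample refinement. Finally, our guarantees are statistical. Swap-optimality is stronger than being a fixed point of Lloyd's algorithm, and we make no claim about the cost of reaching it in high dimension.

## B Proofs of the lemmas

***Proof of Lemma 1.*** Condition on $a$ and, under (G), also on $u$. Let $\bar x$ be the conditional mean of $x$, so that $\|\bar x-\mu_a\|\le\eta$. With $v_j=\xi_j'-\bar x$,

$$f=2\langle x-\bar x,c-\bar x\rangle-\|c-\bar x\|^2-\max_j\big(2\langle x-\bar x,v_j\rangle-\|v_j\|^2\big).$$

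Each variable $\exp(\langle x-\bar x,v_j\rangle-\|v_j\|^2/2)$ has conditional mean at most one. By Jensen's inequality, the maximum has conditional mean at most $2\log(2L)$. The conditional mean of $f$ is therefore at least $-b$.

Let $W=W(x)$ be the smallest nonnegative number with $f+b\le(\tau+b)(1+2W/t^2)^\theta$. We will show that

$$P_a(W>v)\le q_0e^{-v},\qquad v\ge0.\tag{19}$$

This implies

$$\mathbb E_a[W\mid E]\le\int_0^\infty\min\big(1,q_0e^{-v}/P_a(E)\big)\,dv\le w^2/2,$$

and the lemma follows by Jensen's inequality.

*Case (G).* We use two facts about the standard Gaussian measure $\gamma_d$, with $\Phi=1-\bar\Phi$.

- Ehrhard's inequality [4] states that $\Phi^{-1}\circ\gamma_d$ is concave under Minkowski combinations of convex sets.
- By the Neyman–Pearson lemma, translating a Borel set by $v$ changes $\Phi^{-1}\circ\gamma_d$ by at most $\|v\|$.

For $y\ge2$ we have $e^{-y^2/2}\le\phi(y-1)\le\bar\Phi(y-2)$. Since $\zeta\ge1+\eta$, this gives $q_0\le\bar\Phi(t+2\eta)$. Some value of $u$ therefore has $P_a(f>\tau\mid u)\le\bar\Phi(t+2\eta)$. By the second fact, for every $u$ we can write $P_a(f>\tau\mid u)=\bar\Phi(\beta)$ with $\beta=\beta(u)\ge t$. If $\beta=\infty$, then $W=0$ almost surely given $u$, so assume that $\beta<\infty$.

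Given $u$, the variable $f$ is a concave function of $g$. By Ehrhard's inequality, $v\mapsto\bar\Phi^{-1}(P_a(f>v\mid u))$ is convex. Its generalized inverse $\psi$ is concave and nondecreasing, and $f$ has the law of $\psi(Z)$ with $Z\sim N(0,1)$. We have $\psi(\beta)\le\tau$ and $\psi(0)\ge\mathbb E\psi(Z)\ge-b$. By concavity,

$$\psi(Z)+b\le(\tau+b)\,Z/\beta\qquad\text{for }Z\ge\beta.$$

Thus $W=0$ for $Z\le\beta$, and $W\le\frac{t^2}{2\beta^2}(Z^2-\beta^2)\le(Z^2-\beta^2)/2$ for $Z>\beta$. Since $\bar\Phi(y)e^{y^2/2}$ is decreasing,

$$P_a(W>v\mid u)\le\bar\Phi\big(\sqrt{\beta^2+2v}\big)\le e^{-v}P_a(f>\tau\mid u).$$

Averaging over $u$ proves (19).

*Case (LC).* Marginals of log-concave functions are log-concave [16], so $v\mapsto-\log P_a(f>v)$ is convex. Hence $f$ has the law of $\psi(Y)$, where $Y$ is standard exponential and $\psi$ is concave and nondecreasing. By Jensen's inequality, $\psi(1)\ge-b$.

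Write $P_a(f>\tau)=e^{-\beta}$, where we may again assume that $\beta<\infty$. Then $\psi(\beta)\le\tau$ and $\beta\ge1+t^2/2$. For $Y\ge\beta$, concavity gives

$$\frac{\psi(Y)+b}{\tau+b}\le\frac{Y-1}{\beta-1}\le1+\frac{2(Y-\beta)}{t^2}.$$

So $W\le(Y-\beta)_+$, which proves (19). □

***Proof of Lemma 2.*** Put $r_0=\eta+\sqrt{2\log L}$ and $R_a=\min_j\|\mu_a-\xi_j\|$. For fixed $a$, let $q_j=P_a(V_j)$ and $m_j=\mathbb E_a[x\mid V_j]$, omitting null cells. The entropy of $(q_j)$ is at most $\log L$. By (5) and Minkowski's inequality,

$$\sum_jq_j\|m_j-\mu_a\|^2\le r_0^2,\qquad\sum_jq_j\|m_j-\xi_j\|^2\ge(R_a-r_0)_+^2.$$

It follows that

$$\mathbb E_a\big[D_\xi(x)-\|x-\mu_a\|^2\big]=\sum_jq_j\big(\|m_j-\xi_j\|^2-\|m_j-\mu_a\|^2\big)\ge(R_a-r_0)_+^2-r_0^2.\tag{20}$$

Suppose first that $L\ge10/\pi_{\min}$. Let $\xi'$ consist of one nearest center to each $\mu_a$, and let $J$ index the remaining centers. Then $|J|\ge9/\pi_{\min}$. By (20) and $\|\mathbb E_ax-\mu_a\|\le\eta$,

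$$Q(\xi')-Q(\xi)\le R^2+2R\eta+r_0^2\le(R+r_0)^2.$$

For $j\in J$, we have $D_{\xi_{-j}}-D_\xi\le1_{V_j}(D_{\xi'}-D_\xi)$. Summing over $J$ and using (S2) gives

$$\lambda\le\frac{\pi_{\min}}9\big(2(R+r_0)^2+\alpha\big).$$

Now apply (S1) with $S=\{\mu_a\}$, where $R_a=R$. By (20) and $\alpha\le\pi_{\min}$,

$$(R-r_0)_+^2-r_0^2\le\frac{2\lambda+\alpha}{\pi_{\min}}\le\frac49(R+r_0)^2+2.$$

Since $r_0^2\ge2$, we obtain $R-r_0\le\frac23(R+r_0)+\sqrt2\,r_0$. Hence $R\le10r_0$.

Suppose next that $\xi$ is a global minimizer and $N\le L<10/\pi_{\min}$. Then $Q(\xi)\le\mathbb E\|x-\mu_a\|^2$. Averaging (20) over $a$ gives $\pi_{\min}(R-r_0)_+^2\le r_0^2$. In this range, $r_0\le3(\eta+\sqrt{\log(e/\pi_{\min})})$. So $R\le2r_0/\sqrt{\pi_{\min}}\le6\zeta$ for the enlarged $\zeta$. □

***Proof of Lemma 3.*** Let $f=f_{\xi_{-j},\xi_j}$. Then $Q(\xi_{-j})-Q(\xi)=\mathbb Ef_+$ and $E:=\{f>0\}\subset V_j$. Fix $a$ with $q=P_a(E)>0$, and put $T=\sqrt{2\log(1/q)}$. Since $q\le\mathbb P(V_j)/\pi_{\min}$ and $\mathbb P(V_j)\le e^{-32\zeta^2}$,

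$$T\ge\sqrt{2\log(1/\mathbb P(V_j))}-\sqrt2\,\zeta\ge\tfrac12\sqrt{2\log(1/\mathbb P(V_j))}\ge4\zeta.$$

As $\mathbb P(V_j)\le2/L$, we also have $\log(2L)\le CT^2$. Apply (5) and (6) to $\mathbb E_a[x\mid E]$ and use Lemma 2 to get

$$\|\xi_j-\mu_a\|\le2(\eta+T)+R\le CT.$$

Lemma 1 thus applies with $\tau=0$, $q_0=q$, $t=T/2$ and $b=CT^2$. Here $w^2=2$, so $\mathbb E_a[f\mid E]\le2b/t^2\le C_1$. Averaging over $a$ gives $\mathbb Ef_+\le C_1\mathbb P(E)\le C_1\mathbb P(V_j)$. □
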